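\documentclass[11pt,reqno]{amsart}
\usepackage[comma]{natbib}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Poi}{\mathsf{Poisson}}

\begin{document}

\title[]{Density-dependent deaths and parasite aggregation under general life histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a model of parasite acquisition with Poisson infections, density-dependent deaths, and arbitrary parasite life-spans, stages and species. Suppose crowding adds the same death rate $\sigma(m)$ to each of the $m$ parasites in a host. If $\sigma(m)$ is concave and $m\sigma(m)$ is convex, then at every host age the total burden, and the count of any stage or species, is ultra log-concave. It is therefore smaller in the convex order than the Poisson distribution with the same mean. Both conditions are necessary for ultra log-concavity when the infection rate may vary with host age. Crowding that acts selectively can instead create aggregation among identical hosts. At equilibrium, the count of adult parasites can then approximate any mixed Poisson distribution with finite mean, and the total burden can be over-dispersed.
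\end{abstract}

\maketitle

\section{Introduction}

We study the burden of a host whose parasites compete with one another, but may otherwise have any life history. The host is born uninfected and acquires parasites according to a Poisson process on $[0,\infty)$ with a locally finite mean measure. This allows for seasonal and age-dependent exposure, and an atom of the measure represents a dose of Poisson size.

A parasite acquired at host age $\beta$ receives a \emph{life history}, drawn independently of those of other parasites from a distribution that may depend on $\beta$. The life history specifies the host age $\eta\in(\beta,\infty]$ at which the parasite would die of natural causes, a locally integrable virulence $a(t)\geq0$, and the class $c(t)\in\{0,1,\ldots,d\}$ in which the parasite would be recorded at host age $t$. These components may depend on each other in any way. Classes can represent species, sexes or developmental stages, with class $0$ reserved for parasites that are not counted.

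When $m$ parasites are present, counted or not, crowding kills each of them at an additional rate $\sigma(m)\in[0,\infty)$. We call this \emph{indiscriminate} crowding. The host dies at rate $\delta+\kappa(m)$ plus the sum of the virulences of the parasites present, where $\delta\geq 0$ and $\kappa(m)\geq0$. We write $X_i(T)$ for the number of class $i$ parasites present at host age $T$, and its distribution is always taken conditional on the host surviving to that age. Our main assumption is that
\begin{equation}
\sigma(m)\text{ is concave on }\{1,2,\ldots\}
\quad\text{and}\quad
m\sigma(m)+\kappa(m)\text{ is convex on }\{0,1,\ldots\}, \label{eq:condition}
\end{equation}
where $m\sigma(m)$ is read as zero at $m=0$. The following examples satisfy (\ref{eq:condition}) whenever $\kappa$ is convex.

\begin{example}
Let $\sigma(m)=\sigma_0+\sigma_1(m-1)$ with $\sigma_0,\sigma_1\geq0$. This is the usual logistic form of density dependence \citep{AM:78}. It includes the rates $\sigma(m)=\nu+m$, $\nu>-1$, associated with the discrete Bessel distribution.
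\end{example}

\begin{example}
Let $\sigma(m)=m^{\nu-1}$ with $1\leq\nu\leq2$. These rates are associated with the Conway-Maxwell-Poisson distribution. The saturating rates $\sigma(m)=m/(k+m)$, $k>0$, also satisfy (\ref{eq:condition}).
\end{example}

\citet{AG:82} argued that observed parasite distributions reflect a balance between processes that generate over-dispersion and processes that oppose it, and they placed density dependence in the second group. Rigorous support comes from the case of identical parasites that do not age, where the burden is a birth--death process. For a constant infection rate and no parasite-induced host mortality, \citet{BP:00} showed that a non-decreasing, non-constant $\sigma$ makes the equilibrium variance smaller than the mean. \citet{CM:26} showed that this equilibrium is smaller than the Poisson distribution in the convex order, which \citet{DG:2016} had established for the Conway-Maxwell-Poisson distribution. They also ordered the equilibria for pairs of death-rate sequences with a monotone ratio. Their proofs use the product formula for the equilibrium of a birth--death process.

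Real parasites mature and age, several species share a host, and surveys often count only one stage. The burden is then no longer a Markov process and the product formula is lost. The analyses of general life-spans and stages by \citet{TL:69}, \citet{HI:00} and \citet{McV:25} concern parasites that die independently of one another. The question we address is whether density dependence still opposes aggregation when it is combined with a realistic life history. We use the following notions to answer it.

\begin{definition}
Let $X$ and $Y$ have finite means. We write $X\leq_{\rm cx}Y$, and call $X$ smaller in the \emph{convex order}, when $\E[\psi(X)]\leq\E[\psi(Y)]$ for every convex $\psi$.
\end{definition}

For non-negative variables with a common positive mean, this order coincides with the Lorenz order \citep[Section 3.A]{SS:07}. It therefore orders the variance-to-mean ratio, the Pietra index, and the Gini index recommended by \citet{Poulin:1993}.

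\begin{definition}
A random variable $X$ on $\{0,1,\ldots\}$ is \emph{ultra log-concave} if $u_m=m!\,\Prob(X=m)$ is a log-concave sequence without internal zeros. Equivalently,
\begin{equation}
u_{i-1}u_{j+1}\leq u_iu_j,\qquad 1\leq i\leq j. \label{eq:ulc}
\end{equation}
\end{definition}

An ultra log-concave variable has a finite mean $\mu$ and satisfies
\begin{equation}
X\leq_{\rm cx}\Poi(\mu). \label{eq:whitt}
\end{equation}
Indeed, the ratio of its probability mass function to that of $\Poi(\mu)$ is unimodal, so the sign-change criterion applies; see \citet{Whitt:85} and \citet[Theorem 3.A.44]{SS:07}.

Theorem \ref{thm:main} shows that, under indiscriminate crowding, (\ref{eq:condition}) is necessary and sufficient for every count to be ultra log-concave, whatever the infection process, life history and host age. If crowding affects some parasites but not others, density dependence can have the opposite effect. At equilibrium it can make the adult count arbitrarily close to any negative binomial distribution (Theorem \ref{thm:mixed}), and it can make the total burden over-dispersed (Theorem \ref{thm:total}).

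To prove Theorem \ref{thm:main} we follow the joint distribution of all types of parasite and show that it retains a multivariate form of ultra log-concavity. This property comes from the theory of strongly log-concave, or Lorentzian, polynomials \citep{Gurvits:09,AOV:21,BH:20}, and its description by local matrix inequalities is developed for count distributions by \citet{CW:26}. The new step is its preservation under density-dependent deaths. The closest preservation results known to us are those of \citet{Johnson:07}, for ultra log-concavity under thinning and Poisson immigration, and of \citet{LV:11}, for the stronger property of stability. The latter authors treat independently moving particles, and a single type of particle with quadratic total death rate. Stability is not assumed or obtained here, and our proof needs no results from the theory of polynomials.

\section{Main results}

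\subsection{An invariant set for stage-structured models}

We begin with finitely many stages and constant rates. Fix integers $s\geq1$ and $K\geq2$. For $\alpha\in\{0,1,\ldots\}^s$ write $|\alpha|=\sum_i\alpha_i$ and $\alpha!=\prod_i\alpha_i!$, and let $e_i$ be the $i$th unit vector. Define operators on functions of $\alpha$ by
\[
S_iJ(\alpha)=J(\alpha+e_i),\qquad R_iJ(\alpha)=\alpha_iJ(\alpha-e_i),
\]
where a term with factor $\alpha_i=0$ is zero. For functions $J_t$ that vanish when $|\alpha|>K$, consider the finite linear system
\begin{equation}
\frac{d}{dt}J_t(\alpha)=AJ_t(\alpha),\qquad |\alpha|\leq K, \label{eq:forward}
\end{equation}
where
\begin{align*}
AJ(\alpha)={}&\sum_i\lambda_iR_iJ(\alpha)+\sum_{i\neq j}q_{ij}R_jS_iJ(\alpha)
+\sum_i\bigl(h_i+\sigma(|\alpha|+1)\bigr)S_iJ(\alpha)\\
&-\sum_ir_iR_iS_iJ(\alpha)-D(|\alpha|)J(\alpha).
\end{align*}

This system has the following interpretation. Stage $i$ parasites arrive at rate $\lambda_i$, move to stage $j$ at per capita rate $q_{ij}$, die at per capita rate $h_i+\sigma(|\alpha|)$, and have virulence $a_i$. The host is also declared dead if its burden exceeds $K$. Put
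\[
r_i=h_i+a_i+\sum_{j\neq i}q_{ij},\qquad D(m)=m\sigma(m)+\kappa(m)+\delta+\sum_i\lambda_i.
\]
Then (\ref{eq:forward}) is the forward equation for $J_t(\alpha)=\alpha!\,p_t(\alpha)$, where $p_t(\alpha)$ is the probability that the host is alive at time $t$ with stage counts $\alpha$.

Let $M_\alpha(J)$ be the symmetric $s\times s$ matrix with entries
\[
J(\alpha)J(\alpha+e_i+e_j)-J(\alpha+e_i)J(\alpha+e_j).
\]
Let $\mathcal{C}_0$ be the open set of those $J$ for which $J(\alpha)>0$ whenever $|\alpha|\leq K$, and $M_\alpha(J)$ is negative definite whenever $|\alpha|\leq K-2$. Let $\mathcal{C}$ be its closure.

\begin{lemma}\label{lem:invariant}
Suppose $\lambda_i,q_{ij},h_i\geq0$ and $r_i\in\mathbb{R}$, that $\sigma$ is non-negative and concave, and that $D$ is convex. If $J_0\in\mathcal{C}$, then the solution of (\ref{eq:forward}) lies in $\mathcal{C}$ for all $t\geq0$.
\end{lemma}

\begin{proof}
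We use a null-vector argument of the kind familiar from matrix maximum principles \citep{Hamilton:82}. For $\varepsilon>0$ let
\[
A_\varepsilon=A-\varepsilon\sum_iR_i^2S_i^2,
\]
noting that $R_i^2S_i^2$ is multiplication by $\alpha_i(\alpha_i-1)$. Solutions depend continuously on $\varepsilon$ and $J_0$, so it is enough to prove that $\mathcal{C}_0$ is invariant when $A$ is replaced by $A_\varepsilon$.

Suppose a solution starting in $\mathcal{C}_0$ first leaves it at time $t_0>0$, and write $J=J_{t_0}$. The off-diagonal coefficients of the system are non-negative, so $J(\gamma)>0$ for $|\gamma|\leq K$. By continuity, $M_\gamma(J)$ is negative semi-definite for $|\gamma|\leq K-2$. This is also true for $|\gamma|=K-1$, because then $J(\gamma+e_i+e_j)=0$. As $J\notin\mathcal{C}_0$, there are $\alpha$ with $m=|\alpha|\leq K-2$ and $v\neq0$ such that $M_\alpha(J)v=0$. Define
\[
V=\sum_iv_iS_i,\qquad \ell=\frac{VJ(\alpha)}{J(\alpha)},\qquad U=V-\ell.
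\]
The choice of $\ell$ and the equation $M_\alpha(J)v=0$ give
\begin{equation}
UJ(\alpha)=0,\qquad UJ(\alpha+e_i)=0\ \text{ for all }i,\qquad\text{and hence}\qquad U^2J(\alpha)=0. \label{eq:null}
\end{equation}
In particular $VJ(\alpha)=\ell J(\alpha)$ and $V^2J(\alpha)=\ell^2J(\alpha)$. Differentiating $v^\top M_\alpha(J_t)v=J_t(\alpha)V^2J_t(\alpha)-(VJ_t(\alpha))^2$, we obtain
\begin{equation}
\left.\frac{d}{dt}v^\top M_\alpha(J_t)v\right|_{t=t_0}=J(\alpha)\,U^2A_\varepsilon J(\alpha). \label{eq:derivative}
\end{equation}
The left side is non-negative, since the function being differentiated is negative before $t_0$ and zero at $t_0$. We shall show that the right side is negative.

We first determine the sign of $U^2J$ at points near $\alpha$. The identity
\begin{equation}
J(\gamma)\,U^2J(\gamma)=v^\top M_\gamma(J)v+\bigl(UJ(\gamma)\bigr)^2 \label{eq:square}
\end{equation}
holds for any choice of $v$ and $\ell$. Together with (\ref{eq:null}), it shows that
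\begin{equation}
U^2J(\alpha+e_i)\leq0\quad\text{for all }i. \label{eq:above}
\end{equation}
Next, let $|\gamma|\leq K-2$ and suppose $UJ(\gamma+e_j)=0$ for some $j$. Choose $x\in\mathbb{R}$ so that $(U+xS_j)J(\gamma)=0$. Applying (\ref{eq:square}) with $v+xe_j$ in place of $v$ gives
\[
0\geq(U+xS_j)^2J(\gamma)=U^2J(\gamma)+x^2J(\gamma+2e_j)\geq U^2J(\gamma).
\]
By (\ref{eq:null}), we may take $\gamma=\alpha-e_j$ or $\gamma=\alpha-e_j+e_i$. Thus
\begin{equation}
U^2J(\alpha-e_j)\leq0\quad\text{and}\quad U^2J(\alpha-e_j+e_i)\leq0\qquad\text{whenever }\alpha_j\geq1. \label{eq:below}
\end{equation}

We now examine the terms of $A_\varepsilon$. The operator $U$ commutes with every $S_i$, and $UR_i=R_iU+v_i$. Therefore
\[
U^2R_i=R_iU^2+2v_iU,\qquad U^2R_i^2=R_i^2U^2+4v_iR_iU+2v_i^2.
\]
Using (\ref{eq:null}), (\ref{eq:above}) and (\ref{eq:below}), we find
\begin{align*}
U^2R_iJ(\alpha)&=\alpha_iU^2J(\alpha-e_i)\leq0,\\
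U^2R_jS_iJ(\alpha)&=\alpha_jU^2J(\alpha-e_j+e_i)\leq0,\\
U^2S_iJ(\alpha)&=U^2J(\alpha+e_i)\leq0,\\
U^2R_iS_iJ(\alpha)&=\alpha_iU^2J(\alpha)=0,\\
U^2R_i^2S_i^2J(\alpha)&=2v_i^2J(\alpha+2e_i).
\end{align*}

Only the density-dependent terms remain. For a sequence $f$, write $fJ$ for the function $\gamma\mapsto f(|\gamma|)J(\gamma)$, and put $\Delta^2f(k)=f(k+2)-2f(k+1)+f(k)$. If $UJ(\gamma)=0$, then $VJ(\gamma)=\ell J(\gamma)$ and $V^2J(\gamma)=U^2J(\gamma)+\ell^2J(\gamma)$, so
\[
U^2(fJ)(\gamma)=f(|\gamma|+2)\,U^2J(\gamma)+\ell^2J(\gamma)\,\Delta^2f(|\gamma|).
\]
The density-dependent part of $AJ$ is $\sum_iS_i(\sigma J)-DJ$. Its contribution to $U^2A_\varepsilon J(\alpha)$ is therefore
\[
\sum_i\Bigl(\sigma(m+3)\,U^2J(\alpha+e_i)+\ell^2J(\alpha+e_i)\,\Delta^2\sigma(m+1)\Bigr)-\ell^2J(\alpha)\,\Delta^2D(m).
\]
This is non-positive by (\ref{eq:above}) and the assumptions on $\sigma$ and $D$. Adding all the contributions gives
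\[
U^2A_\varepsilon J(\alpha)\leq-2\varepsilon\sum_iv_i^2J(\alpha+2e_i)<0,
\]
which contradicts (\ref{eq:derivative}).
\end{proof}

\begin{lemma}\label{lem:properties}
The indicator of $\alpha=0$ belongs to $\mathcal{C}$. If $J\in\mathcal{C}$ is not identically zero, then for each $i$ the sequence $u_m=J(me_i)$ satisfies (\ref{eq:ulc}), and the polynomial $g(z)=\sum_\alpha J(\alpha)z^\alpha/\alpha!$ is log-concave on $(0,\infty)^s$.
\end{lemma}

\begin{proof}
Let $J(\alpha)=\varepsilon^{|\alpha|}\prod_i2^{-\alpha_i(\alpha_i-1)/2}$ for $|\alpha|\leq K$. For $|\alpha|\leq K-2$, the matrix $M_\alpha(J)$ is diagonal with entries $-J(\alpha+e_i)^2/2$. Hence $J\in\mathcal{C}_0$, and letting $\varepsilon\to0$ proves the first claim.

For $J\in\mathcal{C}_0$, the $i$th diagonal entries of the matrices $M_{me_i}(J)$ show that the positive sequence $u_0,\ldots,u_K$ is log-concave. Thus (\ref{eq:ulc}) holds on $\mathcal{C}_0$, and it passes to the closure.

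Finally, fix $z\in(0,\infty)^s$ and apply Lemma \ref{lem:invariant} with $J_0=J$, with $h_i=z_i$, and with all other coefficients zero. The solution at time one is $J_1(\alpha)=\partial^\alpha g(z)$. So $M_0(J_1)=g(z)^2\,\nabla^2\log g(z)$ is negative semi-definite.
\end{proof}

\subsection{Convex ordering for general life histories}

We return to the model of the introduction.

\begin{theorem}\label{thm:main}
Under indiscriminate crowding, the following are equivalent.
\begin{enumerate}[(i)]
\item The sequences $\sigma$ and $\kappa$ satisfy (\ref{eq:condition}).
\item For every Poisson infection process, every choice of life-history distributions and every host age $T>0$, each count $X_i(T)$ is ultra log-concave.
\end{enumerate}
When these hold,
\[
X_i(T)\leq_{\rm cx}\Poi\bigl(\E[X_i(T)]\bigr),
\]
and the joint probability generating function of $(X_1(T),\ldots,X_d(T))$ is log-concave on $(0,\infty)^d$.
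\end{theorem}

\begin{proof}
Assume (i). We prove that the joint generating function is log-concave, and that $X_1(T)$ is ultra log-concave when $d=1$. The latter gives (ii), as all other classes can be relabelled $0$. The convex ordering then follows from (\ref{eq:whitt}).

Both properties pass to the limits taken below. This is immediate for (\ref{eq:ulc}). For the generating function it follows by dominated convergence, since every count is bounded by the Poisson number of infections in $[0,T]$. The probability of host survival is positive, and dividing by it affects neither property.

\emph{Step 1: finitely many life histories.} Fix a finite grid in $[0,T]$ containing both endpoints. Suppose there are finitely many types of parasite. All parasites of one type arrive at the same grid point, have the same natural death time in the grid or at infinity, and have the same class at time $T$. They also share a virulence that is constant between grid points. The numbers acquired of the different types are independent Poisson variables.

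Use one stage for each type and $d$ further stages for the classes. Declare the host dead if its burden ever exceeds $K$. Starting from the indicator of $\alpha=0$, we obtain the distribution at time $T$ by composing finitely many operations of the following kinds.
\begin{enumerate}[(a)]
\item At a grid point, add the arriving parasites. This is (\ref{eq:forward}) run for unit time with arrivals as the only events.
\item Then remove the types whose natural death time is that grid point. This is the limit as $t\to\infty$ of (\ref{eq:forward}) with deaths of those types, at per capita rate one, as the only events.
\item Between consecutive grid points, run (\ref{eq:forward}) with crowding and host mortality only.
\item At the end, remove the types of class $0$ as in (b), and move every other type to the stage representing its class. The second operation is the limit as $t\to\infty$ of (\ref{eq:forward}) with these moves as the only events.
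\end{enumerate}
Lemma \ref{lem:invariant} applies to (c) by (\ref{eq:condition}), and to the other operations with $\sigma=0$ and $D$ constant. As $\mathcal{C}$ is closed, every operation preserves it. Lemma \ref{lem:properties} now gives both properties for the truncated model. Truncation has no effect unless more than $K$ parasites are acquired, so we may let $K\to\infty$.

\emph{Step 2: general life histories.} Take the uniform grid of mesh $T/n$. For each parasite acquired in $[0,T]$, round $\beta$ up to the grid. If $\eta\leq T$, round $\eta$ up to the grid and set the final class to $0$. Otherwise replace $\eta$ by infinity and keep the class $c(T)$. Replace the virulence on each grid interval by its average there, truncated at $n$ and rounded down to a multiple of $1/n$. For each parasite, this step function converges to the original virulence in $L^1[0,T]$. The rounded model is of the form treated in Step 1.

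Condition on the infection times and life histories, and suppose there are $k\geq1$ parasites. Choose $\sigma^*>\max_{1\leq m\leq k}\sigma(m)$. Give each parasite an independent Poisson process of rate $\sigma^*$, whose points carry independent marks that are uniform on $[0,1]$. In either model, a parasite that is present is killed at such a point if the mark is below $\sigma(m)/\sigma^*$, where $m$ is the current burden.

Outside a set of times of length at most $2kT/n$, the two models agree on which parasites have arrived and have not reached their natural death time. With probability tending to one, none of the marked points falls in this set. On that event, induction over the marked points shows that the two models have the same crowding deaths, and hence the same final counts. Their cumulative host hazards then differ by an amount tending to zero. By bounded convergence, the probability that the host survives with any given vector of counts converges to its value in the original model. This proves the two properties in general.

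\emph{Step 3: necessity.} Assume (ii). Give the host a single $\Poi(z)$ dose at age zero, take $\eta=\infty$ and $a=0$, and count every parasite. Let $u_t(m)$ be $m!$ times the probability that the host is alive at age $t$ with burden $m$. With $D(m)=m\sigma(m)+\kappa(m)+\delta$, the forward equations are
\[
\frac{d}{dt}u_t(m)=\sigma(m+1)u_t(m+1)-D(m)u_t(m),\qquad u_0(m)=e^{-z}z^m.
\]
The second differences of $\log u_t$ vanish at $t=0$ and are non-positive for $t>0$. Differentiating at $t=0$ gives
\[
z\,\Delta^2\sigma(m+1)\leq\Delta^2D(m),\qquad m\geq0.
\]
Letting $z\to0$ shows that $D$ is convex, and letting $z\to\infty$ shows that $\sigma$ is concave.
\end{proof}

The necessity does not depend on allowing atoms in the infection process. The dose in Step 3 is the limit of infection at rate $z/\varepsilon$ during $[0,\varepsilon]$, and (\ref{eq:ulc}) is preserved in that limit.

\begin{corollary}\label{cor:indices}
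Suppose crowding is indiscriminate and (\ref{eq:condition}) holds. Write $X_i=X_i(T)$ and $\mu_i=\E[X_i]$.
\begin{enumerate}[(i)]
\item The prevalence $\Prob(X_i>0)$ is at least $1-e^{-\mu_i}$. If $\mu_i>0$, the Gini and Pietra indices of $X_i$ are at most those of $\Poi(\mu_i)$.
\item For all real weights $w_1,\ldots,w_d$,
\[
\Var\Bigl(\sum_iw_iX_i\Bigr)\leq\sum_iw_i^2\mu_i,\qquad
\log\E\Bigl[\exp\Bigl(\sum_iw_iX_i\Bigr)\Bigr]\leq\sum_i\mu_i(e^{w_i}-1).
\]
\item Any limit in distribution of $X_i(T)$ as $T\to\infty$ is ultra log-concave, and so satisfies (\ref{eq:whitt}).
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from the convex ordering, using $\psi(x)=\max(1-x,0)$ for the prevalence. Let $g$ be the joint generating function. The Hessian of $\log g$ at $(1,\ldots,1)$ is the covariance matrix minus $\operatorname{diag}(\mu_i)$, which gives the first inequality in (ii). The second states that $\log g$ lies below its tangent plane at that point. Part (iii) holds because (\ref{eq:ulc}) is preserved under limits.
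\end{proof}

Part (ii) applies to quantities such as total biomass or egg output, when each class makes a fixed contribution per parasite. The bounds are the values for independent Poisson counts.

\begin{example}[General life-spans]
Let the infection rate be constant and host mortality independent of the burden. Suppose the life histories, measured from the time of infection, are identically distributed with a finite mean natural life-span. Without crowding, the burden is an $M/G/\infty$ queue. The stationary version of this queue is empty at arbitrarily remote past times, and after any such time the burden with crowding does not depend on earlier infections. Hence $X_i(T)$ converges in distribution. For the logistic, Conway-Maxwell-Poisson ($1\leq\nu\leq2$) and saturating rates of Examples 1 and 2, the equilibrium count of every stage and species is therefore smaller than Poisson in the convex order.
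\end{example}

\begin{example}[Heterogeneous hosts]
Let the ingredients of the model depend on a random host characteristic $H$, which may include the host's age and its whole history of exposure rates. Suppose (\ref{eq:condition}) holds for each value of $H$, and let $X$ be a count from a surviving host. Conditioning on $H$ shows that $X$ is smaller in the convex order than the mixed Poisson distribution with random mean $\E[X\mid H]$. In particular,
\[
\Var(X)-\E[X]\leq\Var\bigl(\E[X\mid H]\bigr).
\]
Within this model, the observed excess variance is thus a lower bound for the variation in expected burden between hosts, whatever the parasite's life history.
\end{example}

\subsection{Role of selective crowding}

We now allow crowding to affect only one stage or species. Every per capita death rate is still a non-decreasing function of the total burden. Hosts are identical, and their mortality does not depend on their parasites. Theorem \ref{thm:main} fails in this setting even for a linear death rate.

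\begin{example}\label{ex:linear}
At age zero the host receives independent $\Poi(y)$ and $\Poi(z)$ doses of two species. The $Y$ parasites of the first species do not die. Those of the second die at per capita rate $m$, where $m$ is the total burden, and $Z$ of them remain at age one. As $z\to0$,
\[
\E[Z]\sim z\,\E\bigl[e^{-(Y+1)}\bigr],\qquad \E[Z(Z-1)]\sim z^2\,\E\bigl[e^{-2(Y+2)}\bigr].
\]
Hence $\E[Z(Z-1)]/\E[Z]^2\to\exp\bigl(y(1-e^{-1})^2-2\bigr)$. For $y=6$ this limit exceeds one, so $Z$ is over-dispersed when $z$ is small.
\end{example}

If $\sigma$ is only required to be non-decreasing, the effect can be arbitrarily strong and can persist at equilibrium. In the \emph{two-stage model}, larvae are acquired singly at rate one and each matures at rate $1/n$. Larvae do not die, while adults die at per capita rate $\sigma(m)$, where $m$ is the total number of larvae and adults.

\begin{theorem}\label{thm:mixed}
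Let $\Theta$ be a non-negative random variable with finite mean. There is a sequence of two-stage models, each with a positive, bounded and non-decreasing $\sigma$, whose equilibrium adult counts converge in distribution to the mixed Poisson distribution with random mean $\Theta$. Their means converge to $\E[\Theta]$.
\end{theorem}

\begin{proof}
We may write $\Theta=\theta(G)$, where $G$ is standard normal and $\theta$ is non-increasing. With respect to the distribution of $G$, the function $\theta$ is an $L^1$ limit of continuous non-increasing functions bounded away from zero and infinity. By a diagonal argument, we may assume that $\theta$ is itself such a function. Let $\theta^*$ be its supremum, and in the model with parameter $n$ take
\[
\sigma_n(m)=1\Big/\theta\Bigl(\frac{m-n}{\sqrt n}\Bigr).
\]

The process is dominated by the one in which adults die at the constant rate $1/\theta^*$, so it has a unique equilibrium. There the larval count $Y_n$ is $\Poi(n)$, and the adult count $Z_n$ is stochastically smaller than $\Poi(\theta^*)$. Put $G_n=(Y_n-n)/\sqrt n$. The pairs $(G_n,Z_n)$ are tight. Let $(G,Z)$ be a subsequential limit, so that $G$ is standard normal.

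Fix $k\geq0$ and a bounded Lipschitz function $f$. At equilibrium, the generator applied to $f((y-n)/\sqrt n)\mathbf{1}\{z>k\}$ has mean zero. Changing $y$ by one changes the first factor by $O(n^{-1/2})$, so
\[
\E\Bigl[\frac{Y_n}{n}f(G_n)\mathbf{1}\{Z_n=k\}\Bigr]
=(k+1)\,\E\bigl[\sigma_n(Y_n+k+1)f(G_n)\mathbf{1}\{Z_n=k+1\}\bigr]+O(n^{-1/2}).
\]
Now $Y_n/n\to1$ in $L^1$, and $1/\theta$ is bounded and uniformly continuous. Passing to the limit, and using that $f$ is arbitrary, gives
\[
\theta(G)\,\Prob(Z=k\mid G)=(k+1)\,\Prob(Z=k+1\mid G)\quad\text{almost surely}.
\]
Thus $Z$ is $\Poi(\theta(G))$ given $G$, which identifies the limit. The means converge because of the stochastic bound on $Z_n$.
\end{proof}

A gamma distribution for $\Theta$ gives the negative binomial distribution. As its shape parameter tends to zero with the mean fixed, the variance-to-mean ratio tends to infinity and the Gini index tends to one. Selective density dependence can therefore reproduce, in adult counts, the distributions usually attributed to differences between hosts.

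In Theorem \ref{thm:mixed} the larvae are not counted. Over-dispersion is still possible when every parasite is counted.

\begin{theorem}\label{thm:total}
There is a two-species model with single infections at constant rates, and with per capita death rates that are positive, bounded and non-decreasing in the total burden $N$, such that $\Var(N)>\E[N]$ at equilibrium.
\end{theorem}

\begin{proof}
Let the first species be acquired at rate $n$ and die at per capita rate one. Its count $Y(t)$, $t\in\mathbb{R}$, is a stationary reversible birth--death process with $\Poi(n)$ marginals. Put
\[
M=\lceil n+n^{2/3}\rceil,\qquad \tau_k=\inf\{t\geq0:Y(-t)\geq k\}.
\]
The distribution of $\tau_M$ has no atom except at zero, and the mass there tends to zero. So for large $n$ we can choose $L>0$ with $\Prob(\tau_M\leq L)=1/2$. Counting jumps from $M-1$ to $M$ and using the Chernoff bound for the Poisson distribution gives, for large $n$,
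\[
\tfrac12\leq(1+nL)\,\Prob(Y(0)\geq M-1)\leq(1+nL)\exp(-n^{1/3}/3).
\]
Thus $L$ grows faster than every power of $n$.

Let the second species be acquired at rate $1/L$ and die at per capita rate $1/L+n^2\mathbf{1}\{m>M\}$, where $m$ is the total burden. Denote its stationary count by $Z(t)$. To construct it, give each parasite of this species an exponential natural life-span with mean $L$, and an independent Poisson process of rate $n^2$ whose points kill it if the total burden exceeds $M$.

Let $\bar Z$ count the parasites of the second species that were acquired before time zero and whose natural life-spans have not ended by then. Let $Z^*$ count those among them that were acquired after $-\tau_M$. Then $\bar Z$ is $\Poi(1)$ and, given the process $Y$, the variable $Z^*$ is $\Poi(W)$ with $W=1-e^{-\tau_M/L}$. Stationarity gives $\Prob(\tau_M\leq L)\leq2\,\Prob(\tau_M\leq L/2)$. Hence $\Prob(\tau_M\leq L/2)\geq1/4$ while $\Prob(\tau_M>L)=1/2$, and so
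\begin{equation}
\Var(Z^*)-\E[Z^*]=\Var(W)\geq\tfrac18\bigl(e^{-1/2}-e^{-1}\bigr)^2=:c_0. \label{eq:excess}
\end{equation}

We claim that $\Prob(Z(0)\neq Z^*)\to0$. Consider first the parasites counted by $\bar Z$ but not by $Z^*$. The time reversal of $Y$ leaves $\{M,M+1,\ldots\}$ at rate at most $M$. With probability tending to one, therefore, $Y\geq M$ throughout $(-\tau_M-n^{-3/2},-\tau_M)$ and no parasite of the second species arrives in that interval. The expected number of the parasites under consideration that survive, on this event, is at most $e^{-\sqrt n}$.

Now consider the parasites counted by $Z^*$, and fix positive integers $r$ and $b$. Except with probability at most $e^{-r}$, they were all acquired after $-rL$. Except with probability at most $\Prob(\Poi(1+r)>b)$, we have $Z(t)\leq b$ throughout $[-rL,0]$. When both events occur, such a parasite can have been killed by crowding only if it arrived in $[-\tau_M,-\tau_{M-b}]$. The probability of an arrival in this interval is at most
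\[
\Prob(\tau_M-\tau_{M-b}>1)+1/L.
\]
Within any fixed distance of $M$, the reversed process jumps at rate at least $n$, and the probability that a jump is upwards tends to $1/2$. The strong Markov property and the recurrence of simple symmetric random walk show that the displayed bound tends to zero. Letting $n\to\infty$, then $b\to\infty$, then $r\to\infty$ proves the claim. Since $Z(0)$ and $Z^*$ are both at most $\bar Z$, it follows from (\ref{eq:excess}) that
\[
\Var(Z(0))-\E[Z(0)]\geq c_0-o(1).
\]

It remains to bound the covariance between the species. Let $\xi=Z(1)-Z(0)$. This has mean zero and is at most the number of arrivals of the second species in $(0,1]$, so $\E|\xi|\leq2/L$. Its third absolute moment is bounded uniformly in $n$, and the Cauchy--Schwarz inequality gives $\E[\xi^2]=O(L^{-1/2})$. Given the history of both species up to time zero, $Y(1)-n$ has mean $e^{-1}(Y(0)-n)$. By stationarity,
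\[
(1-e^{-1})\Cov(Y(0),Z(0))=\Cov(Y(1),\xi)=O(n^{1/2}L^{-1/4})=o(1).
\]
As $Y(0)$ is Poisson, the total $N=Y(0)+Z(0)$ satisfies $\Var(N)-\E[N]\geq c_0-o(1)$, which is positive for large $n$.
\end{proof}

\section{Concluding remarks}

The effect of density-dependent deaths on aggregation depends on which parasites die. With Poisson infections and indiscriminate crowding satisfying (\ref{eq:condition}), no life history makes any count more aggregated than Poisson among identical hosts of the same age. With selective crowding, density dependence can itself be a source of aggregation. The effect can be arbitrarily large for the count of one stage. For the total burden at equilibrium we have shown only that the variance can exceed the mean, and we do not know how large their ratio can be.

Condition (\ref{eq:condition}) is sharp for ultra log-concavity, but it may not be needed for the convex ordering. For the birth--death equilibrium, \citet{CM:26} require only that $\sigma$ be non-decreasing. Whether that suffices for general life histories under indiscriminate crowding remains open, as does the extension of their comparison between two death-rate sequences.

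\end{document}
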